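# MINIMAX RISK, UP TO LOGARITHMS, OF BLIND DECONVOLUTION WITH A NOISY REFERENCE IMAGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A blurred image is observed together with a sharp but noisy reference, and the point spread function is only known to be a probability distribution on a square window. For periodic images and independent Gaussian white noises of known levels, we determine the minimax squared error of image restoration over classes defined by an arbitrary image spectrum and an arbitrary blur. Up to logarithmic factors and an additive multiple of the reference variance, it equals the risk for known blur plus the reference variance times an explicit *calibration dimension*. One bilevel estimator, defined by exhaustive search, attains this risk without knowing the class. We then consider windows proportional to the image and transfer functions comparable to $|k|^{-\beta}$. A nearly noiseless blurred image improves the denoising exponent exactly when $\beta<1$ for power-law spectra, and exactly when $\beta<1/2$ for bounded images of bounded variation. For sufficiently steep power-law spectra, convex programming attains the optimal exponent.

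## 1. Introduction

A photograph taken in dim light is blurred if the exposure is long and noisy if it is short. When both exposures are available, the noisy one can be used to calibrate the unknown *point spread function* (PSF) of the blurred one. Yuan, Sun, Quan and Shum [18] developed a well-known deblurring method on this basis. Hintermüller and Wu [11] cast the calibration as a *bilevel optimization* problem. Their lower level deconvolves the blurred image with a trial PSF by total-variation (TV) regularization. Their upper level searches the probability simplex for a PSF whose reconstruction tracks the noisy reference. They analyze stationarity conditions and an algorithm, and support the quality of the calibration by experiments.

This leaves open how well any calibration method can do. The blurred image may be far less noisy than the reference, but it can only be used through a PSF that is itself uncertain. One would like to know when the pair is as useful as it would be with a known PSF, and when it is no better than the reference alone.

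The closest statistical results concern other experiments. In [4, 5] the operator, rather than the image, is observed with noise. In [10] a PSF is estimated from a known test pattern, and in [3] reconstructions are learned from training samples. Calibrating a short filter is a classical errors-in-variables problem [16]. Linear regression over a simplex is understood through convex aggregation [15, 17]. Here, however, the image depends on the reciprocal of the transfer function, which may have zeros, and the PSF may have as many entries as the image. We know of no earlier matching upper and lower bounds in this setting.

In this work we give such bounds for periodic images under Gaussian white noise of known levels. The cost of not knowing the PSF is $\tau^2d$, where $\tau^2$ is the variance of the reference and the integer $d$ is determined by one scalar inequality. The upper bound holds at each pair of an image and a PSF. The lower bound holds over a class attached to that pair through its Fourier moduli. They agree up to an additive multiple of $\tau^2$ and logarithms of the image size and signal-to-noise ratio. Neither requires smoothness, spectral decay or invertibility. The formula shows that nonnegativity of the PSF alone can make the blurred image useful, and it gives a square-root law for the largest possible gain.

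The upper bound is attained by a bilevel model with the architecture of [11], but with a different lower-level problem and a truncated, penalized tracking objective. We make no claim about the estimator of [11] itself, and our loss measures the error in the image. The main tools are Maurey's sampling argument [14], as used in [15, 17], model selection [2], and the van Trees inequality [8].

Section 2 introduces the calibration dimension and the bilevel model. The upper and lower bounds are proved in sections 3 and 4. Section 5 derives explicit rates, and section 6 treats a convex method.

## 2. A bilevel optimization model

Let $\Omega=(\mathbb Z/N\mathbb Z)^2$ with $N\ge2$, and put $n=N^2$ and $\ell=\log(8n)$. For $1\le w\le N$, let $Q$ be the set of probability vectors supported in the window $\{0,\dots,w-1\}^2$, which has $m=w^2$ pixels. We observe

$$z=h*u+\sigma\xi,\qquad y=u+\tau\eta. \tag{1}$$

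Here $u\in\mathbb R^\Omega$ and $h\in Q$ are unknown, $\sigma,\tau>0$ are known, and $\xi,\eta$ are independent standard Gaussian vectors. The norm $\|\cdot\|$ is Euclidean. The minimax risk of a set $\Theta$ of pairs $(u,h)$ is

$$\mathcal M(\Theta)=\inf_{\hat u}\sup_{(u,h)\in\Theta}\mathbb E\|\hat u(y,z)-u\|^2 .$$

Until section 5, $c$ and $C$ denote positive absolute constants that may change from line to line.

Capital letters denote Fourier transforms. With $\chi_k(x)=e^{-2\pi ik\cdot x/N}$, we use

$$U_k=N^{-1}\sum_xu(x)\chi_k(x)\quad\text{for images},\qquad H_k=\sum_xh(x)\chi_k(x)\quad\text{for kernels}.$$

Then $Z_k=H_kU_k+\sigma\xi_k$ and $Y_k=U_k+\tau\eta_k$. The noise coefficients have unit variance, are independent across the pairs $\{k,-k\}$, and satisfy $\mathbb P(|\xi_k|>t)\le2e^{-t^2/2}$. With $\sigma/0=\infty$, the usual ideal risks [6, 7] of denoising and of non-blind restoration are

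$$R_{\rm den}=\sum_k\min\{|U_k|^2,\tau^2\},\qquad R_{\rm nb}=\sum_k\min\Big\{|U_k|^2,\tau^2,\frac{\sigma^2}{|H_k|^2}\Big\}.$$

We divide the frequencies $k\in\{0,\dots,N-1\}^2$ into $m$ *cells* $\Lambda$ according to the value of $(\lfloor wk_1/N\rfloor,\lfloor wk_2/N\rfloor)$. Each cell has at most $4n/m$ elements, and $-\Lambda$ meets at most four cells.

**Definition 2.1** (Calibration dimension). For integers $q\ge0$, set

$$e_k(q)=\frac{|U_k|^2}{1+q|H_k|^2},\qquad \Phi(q)=\sum_\Lambda\min\Big\{\tau^2,\sum_{k\in\Lambda}e_k(q)\Big\}.$$

The calibration dimension of $(u,h)$ is

$$d=\max\{q:\Phi(q)\ge\tau^2q\}. \tag{2}$$

The function $\Phi$ is nonincreasing. Moreover, $d\le m$, and $d$ does not depend on $\sigma$.

We now define the estimator. Fix $L\ge\max\{2,\log n\}$. An integer $1\le q\le m+1$ and a set $E$ of cells determine the tolerances

$$\varepsilon_k=\begin{cases}e^{-L}&\text{if $k$ lies in a cell of }E,\\ 6\sqrt{L/q}&\text{otherwise.}\end{cases}$$

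Let $\mathcal N_{q,E}\subset Q$ be a set of minimal cardinality such that every $h\in Q$ has some $g\in\mathcal N_{q,E}$ with $|G_k-H_k|\le\varepsilon_k$ for all $k$.

For a trial PSF $g$, the *lower-level problem* is

$$\text{minimize }\|v\|\ \text{ over }v\in\mathbb C^\Omega\quad\text{s.t.}\quad |G_kV_k-Z_k|\le2\sigma\sqrt L+\varepsilon_k|V_k|\quad\forall k. \tag{3}$$

This is a frequency-wise form of the generalized discrepancy principle [9]. The *upper-level problem* is

$$\begin{aligned}\text{minimize}\quad&\sum_k\min\{|Y_k-V_k|^2,64\tau^2L\}+32\tau^2\big(\log|\mathcal N_{q,E}|+q+L|E|\big)\\ \text{over}\quad&q,\ E,\ g\in\mathcal N_{q,E},\end{aligned} \tag{4}$$

where $v$ is the solution of (3) specified in Lemma 3.1. At a minimizer we replace $V_k$ by $Y_k$ wherever $|Y_k-V_k|^2>64\tau^2L$. The real part of the resulting image is the *bilevel estimator* $\hat u$.

## 3. Lower-level solution mapping and upper bound

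We first examine how an error in the PSF affects the lower-level solution. Write $\operatorname{sgn}\zeta=\zeta/|\zeta|$, with $\operatorname{sgn}0=1$.

**Lemma 3.1** (Lower-level stability). *Problem (3) is solved by*

$$V_k=\operatorname{sgn}(Z_k)\,\overline{\operatorname{sgn}(G_k)}\;\frac{(|Z_k|-2\sigma\sqrt L)_+}{|G_k|+\varepsilon_k}.$$

*If $|G_k-H_k|\le\varepsilon_k$ and $|\xi_k|\le2\sqrt L$, then*

$$|V_k-U_k|\le2\min\Big\{|U_k|,\frac{2\sigma\sqrt L+\varepsilon_k|U_k|}{|H_k|}\Big\}.$$

*Proof.* Feasibility forces $(|G_k|+\varepsilon_k)|V_k|\ge|Z_k|-2\sigma\sqrt L$. The stated value is feasible and has the least modulus compatible with this inequality. Under the two hypotheses $U_k$ is feasible as well, so $|V_k|\le|U_k|$. This gives the first bound. The second follows from

$$|H_k||V_k-U_k|\le|H_k-G_k||V_k|+|G_kV_k-Z_k|+\sigma|\xi_k|\le2\varepsilon_k|U_k|+4\sigma\sqrt L.\qquad\square$$

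**Lemma 3.2** (Size of the search space). *One has $\log|\mathcal N_{q,E}|\le qL+C|E|L^3$.*

*Proof.* Given $h\in Q$, draw $q$ independent points with law $h$. Apply Hoeffding's inequality to the real and imaginary parts of each $\chi_k$. Except with probability $4ne^{-2L}<1$, the transform of the empirical measure is within $3\sqrt{L/q}$ of $H_k$ for all $k$. Fix one such $q$-tuple. There are at most $n^q$ possibilities.

On the cell with index $j$, write $wk/N=j+t$ with $t\in[0,1)^2$. Then

$$H_k=\sum_xh(x)e^{-2\pi ij\cdot x/w}e^{-2\pi it\cdot x/w},\qquad x/w\in[0,1)^2.$$

Taylor expansion in $t$ to degree $CL$ has error at most $e^{-L}/4$. The polynomial has $O(L^2)$ coefficients, each bounded by $e^{4\pi}$. Rounding them gives one of $e^{CL^3}$ polynomials, with total error at most $e^{-L}/2$.

Label $h$ by its $q$-tuple and by its rounded polynomials on the cells of $E$. Two PSFs with the same label differ by at most $\varepsilon_k$ at each frequency $k$. It suffices to keep one PSF for each label that occurs. $\square$

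The next lemma is a version of the model selection theorem of Birgé and Massart [2]. We include its short proof.

**Lemma 3.3** (Model selection). *In a real Euclidean space let $y=u+\tau\eta$, where $\eta$ is centered Gaussian with covariance at most the identity. Let $M_i$ be finitely many affine subspaces, with weights $\Delta_i\ge\dim M_i$ satisfying $\sum_ie^{-\Delta_i}\le1$. If $(\hat\imath,\tilde u)$ minimizes $\|y-v\|^2+32\tau^2\Delta_i$ over $i$ and $v\in M_i$, then*

$$\mathbb E\|\tilde u-u\|^2\le\min_i\{3\operatorname{dist}(u,M_i)^2+64\tau^2\Delta_i\}+32\tau^2 .$$

*Proof.* Fix $i$ and $v\in M_i$, and let $P_j$ be the orthogonal projection onto the span of $M_j-v$. By minimality,

$$\|\tilde u-u\|^2\le\|v-u\|^2+2\tau\langle\eta,\tilde u-v\rangle+32\tau^2(\Delta_i-\Delta_{\hat\imath}).$$

The middle term is at most $\frac12\|\tilde u-u\|^2+\frac12\|v-u\|^2+4\tau^2\|P_{\hat\imath}\eta\|^2$. Since $\mathbb E\exp(\|P_j\eta\|^2/4)\le2^{(\dim M_j+1)/2}\le e^{\Delta_j+1}$, Jensen's inequality yields

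$$\mathbb E\max_j\big(\|P_j\eta\|^2/4-2\Delta_j\big)\le\log\sum_je^{1-\Delta_j}\le1.$$

Taking expectations and rearranging proves the claim. $\square$

**Theorem 3.4** (Oracle inequality). *For every $h\in Q$ and every $u$ with $\|u\|\le\sigma e^L$, the bilevel estimator satisfies*

$$\mathbb E\|\hat u-u\|^2\le C\big(L\,R_{\rm nb}+L^3\tau^2(d+1)\big).$$

*Proof.* Condition on $z$, and regard $\mathbb C^\Omega$ as a real Euclidean space. To each $(q,E,g)$ and each frequency set $A$, attach the affine space of images whose transforms agree with $V$ outside $A$. It has dimension $2|A|$. Give it the weight

$$\Delta=2L|A|+\log|\mathcal N_{q,E}|+q+L|E|+2.$$

The sums $\sum_Ae^{-2L|A|}$ and $\sum_Ee^{-L|E|}$ are at most $e$, so $\sum e^{-\Delta}\le1$. Minimizing the criterion of Lemma 3.3 over $A$ gives (4), up to a constant, together with the final replacement step. Taking the real part does not increase the error. Hence Lemma 3.3 applies to $\hat u$.

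Suppose first that $\max_k|\xi_k|\le2\sqrt L$. Choose $q=d+1$, and let $E$ consist of the cells with $\sum_{k\in\Lambda}e_k(q)>\tau^2$. By (2),

$$\tau^2|E|+\sum_{\Lambda\notin E}\sum_{k\in\Lambda}e_k(q)=\Phi(q)<\tau^2q. \tag{5}$$

Choose $g\in\mathcal N_{q,E}$ within the tolerances of $h$. Put $r_k=\min\{|U_k|^2,\sigma^2/|H_k|^2\}$ and $A=\{k:r_k>\tau^2\}$.

On the cells of $E$ we have $\varepsilon_k|U_k|\le\sigma$, so Lemma 3.1 gives $|V_k-U_k|^2\le CLr_k$. On the other cells it gives $|V_k-U_k|^2\le CL(r_k+e_k(q))$. Since $R_{\rm nb}=\tau^2|A|+\sum_{k\notin A}r_k$, inequality (5) and Lemma 3.2 imply

$$\sum_{k\notin A}|V_k-U_k|^2+\tau^2\Delta\le C(LR_{\rm nb}+L^3\tau^2q).$$

The remaining event has probability at most $2ne^{-2L}\le2/n$. On it, take $q=1$, $E=\emptyset$ and $A$ equal to the set of all frequencies. This bounds the conditional risk by $C\tau^2Ln$, so the event contributes at most $C\tau^2L$. $\square$

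## 4. Lower bound and minimax risk

For a constant $0<\kappa<1$ fixed in Theorem 4.4, define

$$\Theta(u,h)=\big\{(u',h')\in\mathbb R^\Omega\times Q:\ |U'_k|\le|U_k|\ \ \forall k,\quad |H'_k|\ge\kappa|H_k|\text{ whenever }U'_k\ne0\big\}.$$

Thus the spectrum of $u'$ is dominated by that of $u$, and $h'$ attenuates no frequency present in $u'$ much more than $h$ does. The term $R_{\rm nb}$ is accounted for by the classical hyperrectangle argument [7].

**Lemma 4.1** (Known blur). *The set of pairs $(u',h)$ with $|U'_k|\le|U_k|$ for all $k$ has minimax risk at least $cR_{\rm nb}$.*

*Proof.* Let $U'_k=s_k\min\{|U_k|,\tau,\sigma/|H_k|\}$, with independent uniform signs $s_k=s_{-k}$. The pairs $\{k,-k\}$ give independent experiments. In each, the two Gaussian means are at distance at most $4$ in units of the noise. Every test of $s_k$ therefore errs with probability at least $c$, and the bound follows by summation. $\square$

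To obtain the term $\tau^2d$, we vary the PSF and the image together so that the blurred image does not change. For a positive semidefinite matrix $\Gamma$, put

$$\mathcal B(\Gamma)=\frac{\tau^2(\operatorname{tr}\Gamma)^2}{\tau^2\operatorname{tr}\Gamma+\|\Gamma\|_F^2},\qquad\mathcal B(0)=0,$$

where $\|\cdot\|_F$ is the Frobenius norm.

**Lemma 4.2** (Perturbations preserving the blurred image). *Let $g_\theta=g+\sum_{j=1}^q\theta_j\rho_j$ belong to $Q$ for all $\theta\in[-1,1]^q$, and let $P_{j,k}$ be the transform of the kernel $\rho_j$. Let $0<\varepsilon\le1$, and let $A=-A$ be a frequency set on which*

$$G_k\ne0,\qquad\sum_j|P_{j,k}|^2\le\frac{\varepsilon^2|G_k|^2}{300\,\ell}. \tag{6}$$

*Let $v$ be a real image with spectrum in $A$, and put $\zeta_k(\theta)=\sum_j\theta_jP_{j,k}/G_k$. Let $v_\theta$ and $\varphi_j$ have the coefficients $V_k/(1+\zeta_k(\theta))$ and $V_kP_{j,k}/G_k$ on $A$, and zero elsewhere. Then the pairs $(v_\theta,g_\theta)$ with $\max_{k\in A}|\zeta_k(\theta)|\le\varepsilon/4$ have minimax risk at least $c\,\mathcal B(\Gamma)$, where $\Gamma$ is the Gram matrix of $\varphi_1,\dots,\varphi_q$.*

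*Proof.* Since $g_\theta*v_\theta=g*v$, the law of $z$ does not depend on $\theta$. We may thus condition on $z$. By projecting onto a ball, we may also assume that the estimator $\tilde u$ is bounded.

We first construct a prior. Let $f_0(\theta)=\prod_j\cos(\pi\theta_j/2)$, so that $f_0^2$ is a probability density on the cube with independent centered coordinates. By (6) and Hoeffding's inequality, each of $|\operatorname{Re}\zeta_k|$ and $|\operatorname{Im}\zeta_k|$ exceeds $\varepsilon/12$ with probability at most $2e^{-\ell}$. Hence $\Xi=\{\theta:\max_{k\in A}|\zeta_k|\le\varepsilon/8\}$ has probability at least $1/2$.

Let $f$ be the $L^2$-normalization of $f_0\cdot(1-\operatorname{dist}(\cdot,\Xi))_+$, and take $f^2$ as the prior. By (6), $|\zeta_k|\le\varepsilon/4$ on its support for all $k\in A$. For a unit vector $a$ we have $\int(\partial_af_0)^2=\pi^2/4$, and therefore $4\int(\partial_af)^2\le4(\pi^2+4)\le56$.

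Let $X$ be the matrix with columns $\varphi_j$. The Jacobian of $v_\theta$ is $-M_\theta X$, where $M_\theta$ is the Fourier multiplier $(1+\zeta_k)^{-2}$ on $A$ and the identity elsewhere. Its symbol has real part at least $2/9$ and modulus at most $2$. The joint score is

$$S=2\nabla f/f-\tau^{-2}X^\top M_\theta^\top(y-v_\theta).$$

As $f$ is Lipschitz and vanishes on the boundary of the cube, integration by parts gives

$$\big|\mathbb E\langle\tilde u-v_\theta,XS\rangle\big|=\mathbb E\operatorname{tr}(X^\top M_\theta X)\ge\tfrac29\operatorname{tr}\Gamma.$$

The two parts of $S$ are uncorrelated and $\|XX^\top\|_F=\|\Gamma\|_F$, so

$$\mathbb E\|XS\|^2\le56\operatorname{tr}\Gamma+4\tau^{-2}\|\Gamma\|_F^2.$$

The Cauchy–Schwarz inequality now bounds the Bayes risk from below by $c\,\mathcal B(\Gamma)$. $\square$

Our perturbations will move mass between random pairs of pixels.

**Lemma 4.3** (Random dipoles). *Let $x_j,x'_j$, $1\le j\le q$, be independent points of $\Omega$ with a common law whose transform is $\Pi$. Let $\alpha_k\ge0$ and $T=\sum_k\alpha_k>0$ satisfy*

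$$T\le M\tau^2q,\qquad\sum_{k'}\alpha_{k'}|\Pi_{k-k'}|^2\le M\tau^2\quad\forall k. \tag{7}$$

*Let $\varphi_j$ have the coefficients $\mu_k(\chi_k(x_j)-\chi_k(x'_j))$, where $\mu_k$ may depend on all the points and $|\mu_k|^2\le\alpha_k/q$. Then, for some outcome, their Gram matrix satisfies*

$$\mathcal B(\Gamma)\ge\frac{(\mathbb E\operatorname{tr}\Gamma)^2}{(4+32M)T}.$$

*Proof.* Clearly $\operatorname{tr}\Gamma\le4T$. Writing $\|\Gamma\|_F=\|\sum_j\varphi_j\varphi_j^*\|_F$ in the Fourier basis shows that this norm does not decrease when every $\mu_k$ is replaced by $\sqrt{\alpha_k/q}$.

After this replacement, the diagonal entries of $\Gamma$ are at most $4T/q$. Each other entry is a sum of four terms $\pm q^{-1}\sum_k\alpha_k\chi_k(x-x')$ with independent $x,x'$. Such a term has second moment

$$q^{-2}\sum_{k,k'}\alpha_k\alpha_{k'}|\Pi_{k-k'}|^2\le M\tau^2T/q^2.$$

Thus $\mathbb E\|\Gamma\|_F^2\le16T^2/q+16M\tau^2T\le32M\tau^2T$. Finally, by Cauchy–Schwarz,

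$$(\mathbb E\operatorname{tr}\Gamma)^2\le\mathbb E\mathcal B(\Gamma)\cdot\mathbb E\big(\operatorname{tr}\Gamma+\tau^{-2}\|\Gamma\|_F^2\big).\qquad\square$$

In the setting of this lemma we have

$$\operatorname{tr}\Gamma=\sum_k|\mu_k|^2D_k,\qquad D_k:=\sum_j|\chi_k(x_j)-\chi_k(x'_j)|^2\le4q,\qquad\mathbb ED_k=2q(1-|\Pi_k|^2). \tag{8}$$

**Theorem 4.4** (Lower bound). *There is an absolute constant $\kappa\in(0,1)$ such that, for every image $u$ and every $h\in Q$,*

$$\mathcal M(\Theta(u,h))\ge c\Big(R_{\rm nb}+\frac{\tau^2(d-C)_+}{\ell}\Big).$$

*Proof.* By Lemma 4.1 it suffices to prove the bound $c\tau^2q/\ell$ when $q:=d$ exceeds a sufficiently large absolute constant. The proof has three steps.

(1) *Choice of weights.* Let $\Pi$ be the transform of the uniform law on the window. It is a product of two factors, bounded in modulus by $\min\{1,1/(2\delta_i)\}$, where $\delta_i$ is the distance from $wk_i/N$ to $w\mathbb Z$. Cells are unit squares in the variable $wk/N$. Hence, for an absolute constant $C_1$,

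$$\sum_\Lambda\max_{k'\in\Lambda}|\Pi_{k-k'}|^2\le C_1\quad\forall k. \tag{9}$$

Choose $0\le\alpha'_k\le e_k(q)$ with cell sums $\min\{\tau^2,\sum_{k\in\Lambda}e_k(q)\}$, and put $\alpha_k=(\alpha'_k+\alpha'_{-k})/2$. These weights are symmetric and at most $e_k(q)$. Their cell sums are at most $3\tau^2$, and their total is $\Phi(q)\ge\tau^2q$.

Set $\alpha_k$ to zero wherever $|\Pi_k|^2>6C_1/q$. By (9), this affects at most $q/6$ cells and removes at most $\tau^2q/2$. Then scale the weights down so that $\sum_k\alpha_k=\tau^2q/2$. By (9), they satisfy (7) with an absolute constant $M$.

(2) *Choice of PSFs.* Draw $x_j,x'_j$ independently and uniformly from the window. With $0<t\le1$ to be chosen, set

$$g=\frac h2+\frac1{4q}\sum_{j=1}^q(\delta_{x_j}+\delta_{x'_j}),\qquad\rho_j=\frac t{4q}(\delta_{x_j}-\delta_{x'_j}).$$

Then $g_\theta\in Q$ on the whole cube. Put $b_k^2=|H_k|^2+1/q$, and consider $k$ with $\alpha_k>0$. Since $|\Pi_k|^2\le6C_1/q\le1/2$,

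$$\mathbb E|G_k|^2=\frac{|H_k+\Pi_k|^2}4+\frac{1-|\Pi_k|^2}{8q}\ge cb_k^2,\qquad\mathbb E|G_k|^4\le Cb_k^4.$$

The Paley–Zygmund and Markov inequalities give absolute constants $c_1,p_0\in(0,1)$ such that

$$c_1b_k\le|G_k|\le b_k/c_1 \tag{10}$$

holds with probability at least $2p_0$. By (8) and Chebyshev's inequality, $\mathbb P(D_k<q/2)\le16/q\le p_0$.

Let $A$ be the set of $k$ with $\alpha_k>0$ for which both (10) and $D_k\ge q/2$ hold. It is symmetric, and $\mathbb P(k\in A)\ge p_0$ whenever $\alpha_k>0$. On $A$ we have $\sum_j|P_{j,k}|^2\le t^2/(4q)\le t^2|G_k|^2/(4c_1^2)$. Thus (6) holds with $\varepsilon=1$ for $t=c_1/\sqrt{75\ell}$.

(3) *Choice of images.* Put $V_k=\frac34b_k\sqrt{q\alpha_k}$ on $A$, and $V_k=0$ elsewhere. Since $qb_k^2\alpha_k\le|U_k|^2$, all pairs in Lemma 4.2 belong to $\Theta(u,h)$ with $\kappa=3c_1/4$.

The $\varphi_j$ have the form required in Lemma 4.3, with $\mu_k=tV_k/(4qG_k)$ on $A$ and $\mu_k=0$ elsewhere. By (10),

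$$\frac{c\,\alpha_k}{\ell q}\le|\mu_k|^2\le\frac{\alpha_k}{\ell q}\qquad(k\in A).$$

Hence (8) gives $\mathbb E\operatorname{tr}\Gamma\ge c\tau^2q/\ell$. Lemma 4.3, applied with the weights $\alpha_k/\ell$, yields an outcome with $\mathcal B(\Gamma)\ge c\tau^2q/\ell$. Lemma 4.2 completes the proof. $\square$

Together, the two theorems give the main result.

**Corollary 4.5** (Minimax risk). *Let $h\in Q$, $L\ge\max\{2,\log n\}$ and $\|u\|\le\sigma e^L$. Then*

$$\frac cL\big(R_{\rm nb}+\tau^2(d+1)\big)\le\mathcal M(\Theta(u,h))+\tau^2\le CL^3\big(R_{\rm nb}+\tau^2(d+1)\big).$$

*The bilevel estimator, which does not depend on $(u,h)$, attains the upper bound.*

*Proof.* The lower bound follows from Theorem 4.4. For $(u',h')\in\Theta(u,h)$, the corresponding quantities satisfy $R'_{\rm nb}\le\kappa^{-2}R_{\rm nb}$ and $\Phi'\le\kappa^{-2}\Phi$. If $d'>d$, then $\tau^2d'\le\kappa^{-2}\Phi(d+1)<\kappa^{-2}\tau^2(d+1)$. Now apply Theorem 3.4 to $(u',h')$. $\square$

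In particular, not knowing the PSF costs only logarithmic factors whenever $\tau^2m\le R_{\rm nb}$. In the other direction, the gain over denoising is always limited by the *effective area* $S_h=1/\sum_xh(x)^2$ of the PSF.

**Corollary 4.6** (Square-root law). *For every image $u$, every $h\in Q$ and every $\sigma>0$,*

$$\mathcal M(\Theta(u,h))+\tau^2\ge\frac c\ell\cdot\frac{R_{\rm den}}{n/m+\sqrt{n/S_h}}.$$

*Proof.* Put $q=d+1$ and $\lambda=\sqrt{n/S_h}\ge1$. By Parseval's identity $\sum_k|H_k|^2=\lambda^2$, so at most $q\lambda$ frequencies have $q|H_k|^2>\lambda$. All others satisfy $|U_k|^2\le2\lambda e_k(q)$. Within one cell, these others contribute to $R_{\rm den}$ at most

$$\min\Big\{\frac{4n}m\tau^2,\ 2\lambda\sum_{k\in\Lambda}e_k(q)\Big\}.$$

Therefore $R_{\rm den}\le\tau^2q\lambda+(4n/m+2\lambda)\Phi(q)\le(4n/m+3\lambda)\tau^2q$, and Theorem 4.4 applies. $\square$

This gain is attained up to logarithms if $\sigma=\tau/n$, $|U_k|=\tau$ and $|H_k|^2\ge c/S_h$ for all $k$. Indeed, then $R_{\rm den}=n\tau^2$, $R_{\rm nb}\le C\tau^2$ and $d\le\min\{m,C\sqrt{nS_h}\}$.

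For $w=N$, any such gain is due to nonnegativity. If signed kernels were allowed, one could flip the signs of $U_k$ and $H_k$ together, independently for each nonzero pair $\{k,-k\}$. This leaves $z$ unchanged, and the proof of Lemma 4.1 would give the lower bound $c(R_{\rm den}-\tau^2)$.

## 5. Rates for polynomially decaying transfer functions

Let $|k|$ be the maximum norm of the representative of $k$ in $(-N/2,N/2]^2$, and put $\langle k\rangle=1+|k|$. For $\beta\ge0$, define

$$Q_\beta=\{h\in Q:\ B^{-1}\langle k\rangle^{-\beta}\le|H_k|\le B\langle k\rangle^{-\beta}\ \ \forall k\}.$$

For orientation, $\beta=1/2$ is the root-mean-square decay for motion along a smooth curve, and $\beta=3/2$ is that for defocus. Transfer functions with zeros are covered by Corollary 4.5, but not by $Q_\beta$.

From now on we fix $0<\varrho\le1$ and $a>0$, and assume

$$w\ge\varrho N,\qquad N^{-a}\le\sigma\le\tau\le\tau_0. \tag{11}$$

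The constant $B$ is sufficiently large in terms of $\beta$ and $\varrho$. All other constants, including the sufficiently small $\tau_0$ and those implicit in $\asymp$, may depend on $\beta,\varrho,a,B$ and the smoothness index $s$ below.

### 5.1. Perturbations within $Q_\beta$

To keep the perturbed PSFs in $Q_\beta$, we smooth the dipoles. Fix an integer $p$ with $2p>\beta+2$, and put $F_0=8p/\varrho$. For $F_0\le F\le N$, let $r=\lfloor N/F\rfloor$. Let $\psi_F$ be the $p$-fold convolution power of the autocorrelation of the uniform law on an $r\times r$ square. It is supported in $[-pr,pr]^2$, and its transform satisfies

$$0\le\Psi_{F,k}\le\min\{1,(F/|k|)^{2p}\},\qquad\Psi_{F,k}\ge c\quad\text{for }|k|\le F/2. \tag{12}$$

All kernels below are supported in $[-\varrho N/4,\varrho N/4]^2$. A common translation places them in the window without affecting any estimate, so we suppress it.

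For $\beta>0$, let $h^\circ$ be the probability vector proportional to $\sum_FF^{-\beta}\psi_F$, where the sum runs over $F=N2^{-i}\ge F_0$ with $i\ge0$. For $\beta=0$, let $h^\circ=\delta_0$. Summing (12) gives $H^\circ_k\asymp\langle k\rangle^{-\beta}$, so $h^\circ\in Q_\beta$.

**Lemma 5.1.** *Let $8F_0\le F\le N$, let $q\ge1$ be an integer, and let $0<\varepsilon\le\min\{1,F^\beta/\sqrt q\}$. Let $v\ne0$ be a real image with*

$$\varepsilon^2\max_k|V_k|^2\le M\tau^2,\qquad\varepsilon^2\|v\|^2\le M\tau^2q,$$

*and put $W=\sum_{F/4\le|k|\le F/2}|V_k|^2$. The pairs $(u,h)$ with $h\in Q_\beta$ and $|U_k-V_k|\le\varepsilon|V_k|$ for all $k$ have minimax risk at least $c\,\varepsilon^2W^2/(\ell\|v\|^2)$, where $c$ also depends on $M$.*

*Proof.* Draw $x_j,x'_j$ independently with law $\psi_{F_0}$, so that $\Pi=\Psi_{F_0}$. For a small constant $c_2$, put $t=c_2\varepsilon F^{-\beta}\sqrt{q/\ell}\le c_2$ and

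$$g=(1-t)h^\circ+\frac t{2q}\sum_j\psi_F*(\delta_{x_j}+\delta_{x'_j}),\qquad\rho_j=\frac t{2q}\,\psi_F*(\delta_{x_j}-\delta_{x'_j}).$$

Then $g_\theta\in Q$ on the whole cube. By Hoeffding's inequality, on an event $\mathcal G$ of probability at least $7/8$ we have, for all $k$,

$$|G_k-(1-t)H_k^\circ-t\Psi_{F,k}\Pi_k|\le Ct\Psi_{F,k}\sqrt{\ell/q}\le Cc_2F^{-\beta}\Psi_{F,k}.$$

By (12), both $F^{-\beta}\Psi_{F,k}$ and $\Pi_k$ lie between $0$ and $C\langle k\rangle^{-\beta}$. For small $c_2$ it follows that $|G_k|\asymp\langle k\rangle^{-\beta}$ on $\mathcal G$, with constants independent of $c_2$. Since

$$\sum_j|P_{j,k}|^2\le c_2^2\varepsilon^2F^{-2\beta}\Psi_{F,k}^2/\ell,$$

condition (6) holds at every frequency for small $c_2$. The pairs of Lemma 4.2 then belong to the class in the statement.

Put $\mu_k=tV_k\Psi_{F,k}/(2qG_k)$ on $\mathcal G$, and $\mu_k=0$ otherwise. The weights $\alpha_k=\varepsilon^2|V_k|^2/\ell$ satisfy (7) with the constant $CM$, because $\sum_k|\Pi_k|^2\le C$. Moreover, $|\mu_k|^2\le\alpha_k/q$.

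Now let $F/4\le|k|\le F/2$. On $\mathcal G$ we have $|\mu_k|^2\ge c\alpha_k/q$. Also $|\Pi_k|^2\le1/2$, so (8) gives $\mathbb E[D_k\mathbf 1_{\mathcal G}]\ge q-4q/8=q/2$. Hence $\mathbb E\operatorname{tr}\Gamma\ge c\varepsilon^2W/\ell$. If $W>0$, the outcome supplied by Lemma 4.3 lies in $\mathcal G$, and Lemma 4.2 gives the claim. $\square$

### 5.2. Power-law spectra

For $s>0$, let $\mathcal U_s=\{u:|U_k|\le\langle k\rangle^{-s-1}\ \forall k\}$. Its denoising rate is $\tau^{2s/(s+1)}$, and its non-blind rate is

$$r_{\rm nb}=\min\{\tau^{2s/(s+1)},\ \sigma^{2s/(s+1+\beta)}\}.$$

We define an exponent $\gamma$ and a critical frequency $F_*$ as follows.

| Case | Range | $\gamma$ | $F_*$ | $\tau^{\gamma-2}$ |
|---|---|---|---|---|
| I | $\beta\le\min\{s,1\}$ | $\dfrac{2(s+1-\beta)}{s+2-\beta}$ | $\tau^{-1/(s+2-\beta)}$ | $F_*^2$ |
| II | $s<\beta\le1$ | $\dfrac{2s}{s+\beta}$ | $\tau^{-1/(s+\beta)}$ | $F_*^{2\beta}$ |
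| III | $\beta>1$ | $\dfrac{2s}{s+1}$ | $\tau^{-1/(s+1)}$ | $F_*^2$ |

**Theorem 5.2** (Power-law rates). *Assume (11) and $\tau\ge N^{-s}$. Then*

$$c\,\ell^{-1}(r_{\rm nb}+\tau^\gamma)\le\mathcal M(\mathcal U_s\times Q_\beta)\le C\ell^4(r_{\rm nb}+\tau^\gamma).$$

*Proof.* For $F=1,2,4,\dots$, the shell $A_F=\{k:F\le\langle k\rangle<2F\}$ has at most $CF^2$ elements, and

$$\sum_{k\in A_F}|U_k|^2\le CF^{-2s}. \tag{13}$$

Consequently,

$$R_{\rm nb}\le C\sum_F\min\{F^{-2s},\tau^2F^2,\sigma^2F^{2+2\beta}\}\le Cr_{\rm nb},$$

$$\Phi(q)\le C\sum_F\min\{F^{-2s},\tau^2F^2,F^{2\beta-2s}/q\}.$$

For $q\ge\tau^{\gamma-2}$, each of the $O(\ell)$ terms of the last sum is at most $\tau^\gamma$. To see this, use the following entries of the minimum for $F\le F_*$ and $F>F_*$, respectively: the second and third in case I, the third and first in case II, and the second and first in case III. Thus $\tau^2d\le C\ell\tau^\gamma$, and Theorem 3.4 with $L=C\ell$ gives the upper bound.

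For the lower bound, apply Lemma 5.1 with $F=F_*$, $q=\lceil\tau^{\gamma-2}\rceil$ and $\varepsilon=\min\{1,F^\beta/\sqrt q\}$. Take $V_k=\frac12F^{-s-1}$ for $F/4\le|k|\le F/2$, and $V_k=0$ otherwise. In all three cases,

$$\varepsilon^2F^{-2s-2}\le C\tau^2,\qquad\varepsilon^2\|v\|^2\asymp\tau^\gamma\asymp\tau^2q,\qquad W=\|v\|^2.$$

All images in the lemma belong to $\mathcal U_s$, so the risk is at least $c\tau^\gamma/\ell$.

Finally, write $r_{\rm nb}=F_1^{-2s}$. If $F_1\le N/8$, apply Lemma 4.1 with $h=h^\circ$ and $U_k=\langle k\rangle^{-s-1}$. The frequencies with $\langle k\rangle\ge F_1$ give the bound $cr_{\rm nb}$. If $F_1>N/8$, then $r_{\rm nb}\le C\tau^2\le C\tau^\gamma$, and nothing more is needed. $\square$

For negligible $\sigma$, case I is the denoising rate for smoothness $s+1-\beta$. The blurred image is then worth $1-\beta$ additional derivatives. Case II has the denoising exponent of dimension $2\beta$ in place of $2$. For $\beta\ge1$ the exponent does not improve.

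### 5.3. Images of bounded variation

Let $\nabla$ be the periodic forward difference operator, and consider

$$\mathcal U_{\rm TV}=\{u:\ \|\nabla u\|_1\le1,\ \ N\|u\|_\infty\le1\}.$$

In our normalization, $Nu$ represents a bounded function of bounded variation on the unit torus. The denoising rate of this class is $\tau$, up to logarithms.

**Theorem 5.3** (Total-variation rates). *Assume (11), $\tau\ge N^{-2}$ and $\sigma\le\tau^2$. Put $\beta'=\min\{\beta,1/2\}$ and $\gamma'=(6-4\beta')/(5-2\beta')$. Then*

$$c\,\ell^{-3}\tau^{\gamma'}\le\mathcal M(\mathcal U_{\rm TV}\times Q_\beta)\le C\ell^4\tau^{\gamma'}.$$

*Proof.* For $u\in\mathcal U_{\rm TV}$ and $x\in\mathbb Z^2$ we have $\|u(\cdot+x)-u\|^2\le2(|x_1|+|x_2|)/N$. Averaging over $x\in\{0,\dots,\lceil N/F\rceil-1\}^2$ and using Parseval's identity gives $\sum_{|k|\ge F}|U_k|^2\le C/F$. Thus (13) holds with $s=1/2$.

The upper bound in Theorem 5.2 used only this property of $u$. For $\beta<1/2$ it gives the claim, because $\gamma=\gamma'$ and $r_{\rm nb}\le\tau^{4/(3+2\beta)}\le\tau^{\gamma'}$.

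For $\beta\ge1/2$ we discard $z$. By [12], suitably tuned TV denoising of $y$ has squared error at most $C(\tau\|\nabla u\|_1+\tau^2)\log^2(en/\delta)$ with probability at least $1-2\delta$. Take $\delta=1/n$ and project the output onto the unit ball. This gives risk at most $C\ell^2\tau$.

For the lower bound, set

$$F=\tau^{-2/(5-2\beta')},\qquad q=\lceil F^2\rceil,\qquad\varepsilon=F^{\beta'}/\sqrt q\le F^{-1/2},\qquad r=\lfloor N/F\rfloor.$$

Choose signs $s_i$, $0\le i<\lfloor F\rfloor$, such that $\nu_k=\sum_is_i\chi_k(ir,0)$ satisfies

$$\max_k|\nu_k|\le C\sqrt{F\ell},\qquad\sum_{F/4\le|k|\le F/2}|\nu_k|^2\ge cF^3.$$

Such signs exist. For random signs, the first bound fails with probability at most $1/(2n)$ by Hoeffding's inequality. Since $|\nu_k|\le\lfloor F\rfloor$, this event carries at most half of $\mathbb E|\nu_k|^2=\lfloor F\rfloor$.

For a small constant $c_3$, define

$$v=\frac{c_3r^2}{N\sqrt\ell}\sum_is_i\,\psi_F(\cdot-(ir,0)).$$

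The summands have bounded overlap, $\psi_F\le r^{-2}$, and $\|\nabla\psi_F\|_1\le4/r$. Hence $\|\nabla v\|_1+N\|v\|_\infty\le Cc_3$. By (12),

$$|V_k|\le Cc_3F^{-3/2}\Psi_{F,k},\qquad\|v\|^2\le C/F,\qquad W\ge c\,c_3^2/(F\ell).$$

If $|U_k-V_k|\le\varepsilon|V_k|$ for all $k$, then

$$\|\nabla(u-v)\|_1+N\|u-v\|_\infty\le C\varepsilon\Big(\sum_k|k|^2|V_k|^2\Big)^{1/2}+\varepsilon\sum_k|V_k|\le Cc_3\varepsilon F^{1/2}\le Cc_3.$$

So $u\in\mathcal U_{\rm TV}$ for small $c_3$. Since $\varepsilon^2F^{-3}\asymp\tau^2$, Lemma 5.1 applies and gives the lower bound $c\varepsilon^2/(F\ell^3)\asymp\tau^{\gamma'}/\ell^3$. $\square$

For wide windows and $\beta\ge1/2$, no calibration method therefore improves on TV denoising of the reference by more than logarithmic factors in the worst case over this class.

## 6. A convex calibration method

Problem (4) is a search over exponentially many candidates. On $\mathcal U_s\times Q_\beta$ with known parameters, it can be replaced by $O(\log N)$ second-order cone programs of size polynomial in $N$, at the cost of one additional term in the risk. These programs use noise-compensated normal equations, in the spirit of [1].

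**Algorithm 6.1** (Shell-wise calibration). For each shell $A_F$:

1. Find the smallest of the three numbers
$$F^{-2s},\qquad\tau^2F^2,\qquad\sigma^2F^{2+2\beta}+\tau F^{\beta-s}+\tau^2F^{1+\beta}.$$
2. If it is the first, return $0$ on $A_F$. If it is the second, return $Y_k$ on $A_F$.
3. Otherwise put $b=F^{-\beta}$ and $T_k(g)=G_k(|Y_k|^2-\tau^2)-Z_k\overline{Y_k}$, and solve
$$\text{minimize }J_F(g)=\max_{x\in\Omega}\Big|\sum_{k\in A_F}T_k(g)\overline{\chi_k(x)}\Big|\quad\text{s.t.}\quad g\in Q,\ \ |G_k|\le Bb\text{ on }A_F.$$
Return $Z_k\overline{G_k}/\max\{|G_k|^2,b_0^2\}$ on $A_F$, where $b_0=(2F)^{-\beta}/B$.

**Theorem 6.2** (Risk of the convex method). *Assume (11), $\tau\ge N^{-s}$ and $\beta<1$. On $\mathcal U_s\times Q_\beta$, Algorithm 6.1 has risk at most*

$$C\ell^{3/2}\big(r_{\rm nb}+\tau^\gamma+\tau^{4s/(2s+1+\beta)}\big).$$

*In particular, it is minimax up to logarithmic factors if $s\ge1+\beta$.*

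*Proof.* Consider a shell on which step 3 is used, so that $\sigma\le\tau b$. All sums below run over this shell. Put

$$\omega_k=|Y_k|^2-\tau^2-|U_k|^2,\qquad\nu=\tau(F^{-s}+\tau F).$$

We have $T_k(h)=H_k(\tau\eta_k\overline{Y_k}-\tau^2)-\sigma\xi_k\overline{Y_k}$. Both $\omega_k$ and $T_k(h)$ are centered and independent across the pairs $\{k,-k\}$. They satisfy $\sum\mathbb E\omega_k^2\le C\nu^2$ and $\sum\mathbb E|T_k(h)|^2\le Cb^2\nu^2$. Symmetrization over the pairs and the maximal inequality for $n$ Rademacher sums give

$$\mathbb EJ_F(h)\le Cb\nu\sqrt\ell. \tag{14}$$

We also claim that, with the supremum over feasible $g$,

$$\mathbb E\sup_g\Big|\sum\omega_k|G_k-H_k|^2\Big|\le Cb\nu\sqrt\ell. \tag{15}$$

To prove this, symmetrize with independent signs $s_k$, one for each pair, and condition on $\omega$. The contraction principle [13, Theorem 4.12] states that applying $1$-Lipschitz maps fixing zero to the coordinates of a bounded set increases $\mathbb E\sup_t|\sum s_kt_k|$ by at most a factor $2$. Since $|G_k-H_k|\le2Bb$, it lets us replace $(\operatorname{Re}(G_k-H_k))^2$ by $\operatorname{Re}(G_k-H_k)$ at the cost of a factor $Cb$. As $\|g-h\|_1\le2$, the resulting supremum is at most $2\max_x|\sum s_k\omega_k\operatorname{Re}\chi_k(x)|$, whose expectation is at most $C\nu\sqrt\ell$. Imaginary parts are treated in the same way, and (15) follows.

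Let $g$ be the computed minimizer. Since $h$ is feasible,

$$\sum(|U_k|^2+\omega_k)|G_k-H_k|^2=\sum(T_k(g)-T_k(h))\overline{(G_k-H_k)}\le2\big(J_F(g)+J_F(h)\big)\le4J_F(h).$$

By (14) and (15), $\mathbb E\sum|U_k|^2|G_k-H_k|^2\le Cb\nu\sqrt\ell$.

The map $\zeta\mapsto\bar\zeta/\max\{|\zeta|^2,b_0^2\}$ is bounded by $1/b_0$, is $b_0^{-2}$-Lipschitz, and sends $H_k$ to $1/H_k$. The returned coefficient thus differs from $U_k$ by at most $C(\sigma|\xi_k|+|U_k||G_k-H_k|)/b$. The risk on the shell is therefore at most $C(\sigma^2F^2/b^2+\nu\sqrt\ell/b)$.

Consequently, on every shell the risk is at most $C\sqrt\ell$ times the smallest number in step 1. That number is at most

$$\min\{F^{-2s},\tau^2F^2,\sigma^2F^{2+2\beta}\}+\min\{F^{-2s},\tau^2F^2,\tau F^{\beta-s}\}+\min\{F^{-2s},\tau^2F^{1+\beta}\}.$$

These three terms are bounded by $r_{\rm nb}$, $\tau^\gamma$ and $\tau^{4s/(2s+1+\beta)}$, respectively. For the middle one, split at $F_*$ as in Theorem 5.2. Summing over the $O(\ell)$ shells proves the bound. Finally, if $s\ge1+\beta$, then case I applies and $4s/(2s+1+\beta)\ge\gamma$. $\square$

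For negligible $\sigma$, the convex method improves on the denoising exponent for every $s>0$ and $\beta<1$. Whether the minimax exponent can be attained in polynomial time throughout the range $s<1+\beta$ is left open.
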